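\documentclass[12pt]{article}

\usepackage[hmargin=2.3cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{A short proof of the sample complexity bounds for PAC-learning functions of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VC-dimension determines how many examples a classical PAC learner needs. P\'erez-Guijarro showed that it no longer does so when the instances are quantum states. His main lower bound has three terms: two inherited from classical learning theory, and one governed by the quantum Chernoff distance. We derive all three from one application of the Cauchy--Schwarz inequality, by writing the state of an example as $MM^\dagger$ in two different ways. The proof needs no classical lower bound, no optimal measurement and no trace-distance inequality, and it gives an explicit constant. We also shorten the proof of his upper bound for linearly independent states, by treating an inconclusive measurement outcome as an ordinary example. Finally, we observe that the same lower-bound argument recovers the optimal bound for examples given in superposition.
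\end{abstract}

\section{Introduction}

In Valiant's Probably Approximately Correct (PAC) model \cite{valiant}, a learner sees independent labeled examples from an unknown distribution. Except with probability $\delta$, it must return a hypothesis whose error is at most $\epsilon$. For a nontrivial class of VC-dimension $d$, this takes $\Theta\big((d+\ln\frac1\delta)/\epsilon\big)$ examples.

The lower half of this estimate comes from \cite{blumer,ehrenfeucht}. The upper bound of \cite{blumer} had an extra factor $\ln(1/\epsilon)$, which was reduced in \cite{simon} and removed in \cite{hanneke}. Shorter proofs of the optimal upper bound followed in \cite{adenali,rawal,shaeiri}. The same rate holds when the examples arrive in superposition, as proposed in \cite{bshouty}. There the optimal lower bound was first obtained by Fourier analysis of the pretty good measurement \cite{arunachalam}, and later by information theory \cite{hadiashar}.

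A different model, going back to \cite{aimeur,gambs}, takes the instances themselves to be quantum states. P\'erez-Guijarro \cite{perez} showed that finite VC-dimension does not guarantee learnability in this model. He proved a general lower bound \cite[Theorem 1]{perez}, and an upper bound for linearly independent states \cite[Theorem 2]{perez}. His proof of the lower bound imports two of its terms from classical learning theory. For the third, it combines Helstrom's formula \cite{helstrom} with an inequality between the trace distance and the Chernoff distance \cite{audenaert}. Related bounds for hypothesis testing \cite{cheng} and for learning with quantum labels \cite{caro} likewise pass through the trace distance.

Here we prove the whole lower bound from one elementary inequality. Its ingredients are old. The Cauchy--Schwarz step is a variant of a computation of Fuchs and Caves \cite{fuchs}, and the hard distribution is that of \cite{ehrenfeucht}. The averaging over a cube of concepts is Assouad's \cite{assouad}, and has been applied to other quantum learning problems in \cite{krivcenko,rubin}. Our contribution is to combine them so that every imported theorem can be dropped.

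Section \ref{notation} fixes the model. Section \ref{lower} treats the lower bound, and Section \ref{upper} gives a shorter route to the upper bound. Section \ref{discussion} turns to examples in superposition, and Section \ref{conclusions} concludes. The two theorems are proved in the appendices.

\section{Notation and Definitions}
\label{notation}

Write $[m]:=\{1,\dots,m\}$. Let $\cX$ be a set of pure states in a Hilbert space $\mathcal H$, and let $\cC$ be a nonempty class of concepts $c:\cX\to\{0,1\}$. We abbreviate $c(\ket\psi)$ to $c(\psi)$, and take all events that occur below to be measurable. A set is shattered if $\cC$ realizes all of its labelings, and the VC-dimension $d$ is the supremum of the sizes of finite shattered sets. For distributions $D,D'$ on $\cX$, put
\[
 \dist_D(h,c):=\PP_{\psi\sim D}\big(h(\psi)\neq c(\psi)\big),
 \qquad
 d_{TV}(D,D'):=\sup_A|D(A)-D'(A)|.
\]

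An example consists of one copy of a state $\ket\psi\sim D$ together with its label. Its density operator is
\[
 \sigma_D^c:=\EE_{\psi\sim D}\big[\ket\psi\bra\psi\otimes\ket{c(\psi)}\bra{c(\psi)}\big].
\]
A learner performs an arbitrary joint measurement on $t$ independent examples and outputs a hypothesis $h:\cX\to\{0,1\}$, whose law we denote by $\PP_D^c$. By the Born rule, each set $S$ of hypotheses has an operator $0\preceq E\preceq I$, independent of $D$ and $c$, such that
\begin{equation}\label{born}
 \PP_D^c(S)=\Tr\big(E\,(\sigma_D^c)^{\otimes t}\big).
\end{equation}
The learner is $(\epsilon,\delta)$-PAC if $\PP_D^c(\dist_D(h,c)>\epsilon)\le\delta$ for every $D$ and every $c\in\cC$. The least $t$ for which such a learner exists is $t_{Q,\cC}(\epsilon,\delta)$, with value $\infty$ if there is none. For classical examples we write $t_{\cC}(\epsilon,\delta)$.

The quantum Chernoff distance is $C_Q(\sigma,\rho):=-\ln\min_{s\in[0,1]}\Tr(\sigma^s\rho^{1-s})$. Following \cite{perez}, let $\Lambda_\cC(\alpha)$ be the infimum of $C_Q(\sigma_D^c,\sigma_{D'}^{c'})$ over all $D,D'$ and $c,c'\in\cC$ with
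\begin{equation}\label{admissible}
 \min\{\dist_D(c,c'),\dist_{D'}(c,c')\}>\alpha
 \quad\text{and}\quad
 d_{TV}(D,D')\le\alpha/6.
\end{equation}
We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

\section{Lower Bound on the Quantum Sample Complexity}
\label{lower}

As in the classical theory, one term of the bound requires a nondegeneracy condition.

\begin{definition}
A class is nontrivial if two of its concepts agree on some state and disagree on another.
\end{definition}

A trivial class is therefore a single concept, or a concept together with its complement. The next result is \cite[Theorem 1]{perez}, with explicit constants.

\begin{theorem}\label{thm_lower}
Let $0<\epsilon\le1/8$, $0<\delta\le1/100$ and $t=t_{Q,\cC}(\epsilon,\delta)$. Then
\[
 \text{\upshape(a)}\ \ t\ge\frac{\ln(1/\delta)}{3\Lambda_\cC(3\epsilon)},
 \qquad
 \text{\upshape(b)}\ \ t\ge\frac{d-1}{35\,\epsilon},
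 \qquad
 \text{\upshape(c)}\ \ t\ge\frac{\ln(1/\delta)}{8\,\epsilon},
\]
where {\upshape(a)} and {\upshape(b)} hold for every class and {\upshape(c)} for every nontrivial class. Hence every nontrivial class satisfies
\begin{equation}\label{main}
 t\ge\frac1{48}\left(\frac d\epsilon+\ln\frac1\delta\left(\frac1\epsilon+\frac1{\Lambda_\cC(3\epsilon)}\right)\right).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

Nontriviality is not written in \cite{perez}, but it is a hypothesis of the classical bound quoted there. It cannot be omitted from \eqref{main}: the class of the two constant functions is learned exactly from one label.

The idea of the proof is that any factorization $\sigma_D^c=MM^\dagger$ turns an example into a unit vector $M$ for the Hilbert--Schmidt inner product. If a learner behaves very differently on two problems, then the $t$-th tensor powers of their vectors are nearly orthogonal. Taking $M=\sqrt{\sigma_D^c}$ gives (a). Taking the columns of $M$ to be the labeled states, weighted by $\sqrt D$, gives a single inequality of which (b) and (c) are special cases.

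Thus the classical terms no longer need a separate theory. The reduction behind (a) also becomes shorter. In place of the eight distance estimates used in \cite{perez}, we only observe that no hypothesis is accurate for both problems in \eqref{admissible}.

\section{Upper Bound on the Quantum Sample Complexity}
\label{upper}

The companion upper bound \cite[Theorem 2]{perez} can be simplified as well.

\begin{theorem}\label{thm_upper}
Suppose that $\cX=\{\ket{\psi_1},\dots,\ket{\psi_N}\}$ is linearly independent, and let $\lambda$ be the least eigenvalue of the Gram matrix $G_{ij}=\langle\psi_i|\psi_j\rangle$. For every class $\cC$ on $\cX$ and all $\epsilon,\delta\in(0,1)$,
\[
 t_{Q,\cC}(\epsilon,\delta)\le17\,\frac{d+\ln(1/\delta)}{\lambda\epsilon}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

Like \cite{perez}, we reduce to classical learning by unambiguous discrimination with equal success probabilities \cite{chefles,eldar}. The proof in \cite{perez} discards the inconclusive outcomes, and must then show that enough examples survive. We keep them, as examples of one extra point labeled $0$, and ask the classical learner for accuracy $\lambda\epsilon$. This is the heavy point of \cite{ehrenfeucht} used in the opposite direction. It removes the concentration bound, the oversampling parameter and the second failure event.

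For $\lambda=1$ the theorem is the optimal classical upper bound, which \cite{perez} quotes. So that nothing is left to a citation, Appendix \ref{app_classical} gives a condensed version of a known proof of that bound. It plays no role in Theorem \ref{thm_lower}.

\section{Discussion of Examples in Superposition}
\label{discussion}

In \cite{perez}, the classical terms are obtained by handing the learner a classical description of each sampled state. That simulation cannot produce the examples $\sum_x\sqrt{D(x)}\,\ket{x,c(x)}$ of \cite{bshouty}. Our argument involves no simulation, so it covers these examples too.

\begin{proposition}\label{prop_super}
Let $\cC$ be a class on a finite classical domain. Bounds {\upshape(b)} and {\upshape(c)} of Theorem \ref{thm_lower} hold, under the same conditions, for learners that receive $t$ copies of $\sum_x\sqrt{D(x)}\,\ket{x,c(x)}$.
\end{proposition}

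\begin{proof}
Equation \eqref{born}, and hence Lemma \ref{overlap} below, holds with $\sigma_D^c$ replaced by the projector onto this state. In the proof of (b) and (c), let $M_z$ be the state for $c_z$, viewed as a one-column matrix. The overlap for neighboring $z,z'$ is again $1-q$, and the rest is unchanged.
\end{proof}

This recovers the optimal PAC lower bound of \cite{arunachalam,hadiashar}. Its $\ln(1/\delta)/\epsilon$ part was already known to follow from a two-state argument \cite{atici}.

\section{Conclusions}
\label{conclusions}

The three terms of the lower bound of \cite{perez} have a common cause: a learner cannot separate two problems while the overlap of their samples is large. One inequality expressing this fact proves the entire bound, and also the optimal bound for examples in superposition. For linearly independent states, the upper bound is a classical learning problem with one extra point and a rescaled accuracy.

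\begin{appendices}

\section{Proof of Theorem \ref{thm_lower}}
\label{app_lower}

We begin with the inequality from which all three terms follow.

\begin{lemma}\label{overlap}
Let $\sigma_D^c=MM^\dagger$ and $\sigma_{D'}^{c'}=NN^\dagger$, where the operators $M$ and $N$ have the same domain. For every learner using $t$ examples and every set $S$ of hypotheses, with complement $\overline S$,
\[
 |\Tr(M^\dagger N)|^{2t}\le2\big(\PP_D^c(S)+\PP_{D'}^{c'}(\overline S)\big).
\]
\end{lemma}

\begin{proof}
The operators $U=M^{\otimes t}$ and $V=N^{\otimes t}$ are unit vectors for the inner product $\langle U,V\rangle=\Tr(U^\dagger V)$. With $E$ as in \eqref{born}, Cauchy--Schwarz gives
\[
 |\Tr(M^\dagger N)|^t=\big|\langle EU,V\rangle+\langle U,(I-E)V\rangle\big|\le\|EU\|_2+\|(I-E)V\|_2.
\]
Since $E^2\preceq E$, we have $\|EU\|_2^2\le\Tr(EUU^\dagger)=\PP_D^c(S)$. Likewise $\|(I-E)V\|_2^2\le\PP_{D'}^{c'}(\overline S)$. Now use $(a+b)^2\le2(a^2+b^2)$.
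\end{proof}

Recall the statement to be proved.

\begin{theorem*}
Let $0<\epsilon\le1/8$, $0<\delta\le1/100$ and $t=t_{Q,\cC}(\epsilon,\delta)$. Then {\upshape(a)} $t\ge\ln(1/\delta)/(3\Lambda_\cC(3\epsilon))$ and {\upshape(b)} $t\ge(d-1)/(35\epsilon)$. If $\cC$ is nontrivial, then also {\upshape(c)} $t\ge\ln(1/\delta)/(8\epsilon)$, and \eqref{main} holds.
\end{theorem*}

\begin{proof}
We may assume $t<\infty$. Fix an $(\epsilon,\delta)$-PAC learner using $t$ examples, and note that $4\delta\le\delta^{2/3}$.

\emph{Proof of} (a). We may assume $\Lambda_\cC(3\epsilon)<\infty$. Take $D,D',c,c'$ satisfying \eqref{admissible} with $\alpha=3\epsilon$ and having finite Chernoff distance. Let $S=\{h:\dist_D(h,c)>\epsilon\}$. Every $h\notin S$ has
\[
 \dist_{D'}(h,c')\ge\dist_D(c,c')-\dist_D(h,c)-d_{TV}(D,D')>3\epsilon-\epsilon-\epsilon/2>\epsilon.
\]
So both probabilities in Lemma \ref{overlap} are at most $\delta$. Choosing $M=(\sigma_D^c)^{1/2}$ and $N=(\sigma_{D'}^{c'})^{1/2}$, and taking $s=1/2$ in the definition of $C_Q$, we get
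\[
 e^{-2t\,C_Q(\sigma_D^c,\sigma_{D'}^{c'})}\le\big(\Tr(MN)\big)^{2t}\le4\delta\le\delta^{2/3}.
\]
Take logarithms, and then the infimum over $D,D',c,c'$.

\emph{Proof of} (b) \emph{and} (c). Suppose that we have states $\psi_0,\dots,\psi_m$ and concepts $c_z\in\cC$, for $z\in\{0,1\}^m$, which all agree on $\psi_0$ and satisfy $c_z(\psi_i)=z_i$ for $i\in[m]$. Let $D$ give mass $q\in(0,1/m]$ to each of $\psi_1,\dots,\psi_m$ and the remaining mass to $\psi_0$. With $\ket0,\dots,\ket m$ the standard basis of $\mathbb C^{m+1}$, we have
\[
 \sigma_D^{c_z}=M_zM_z^\dagger,
 \qquad
 M_z:=\sum_{j=0}^m\sqrt{D(\psi_j)}\,\big(\ket{\psi_j}\otimes\ket{c_z(\psi_j)}\big)\bra j.
\]
Put $p(z,i):=\PP_D^{c_z}(h(\psi_i)\ne z_i)$. If $z'$ is $z$ with bit $i$ flipped, then $\Tr(M_z^\dagger M_{z'})=1-q$. So Lemma \ref{overlap}, with $S=\{h:h(\psi_i)\ne z_i\}$, gives
\[
 (1-q)^{2t}\le2\big(p(z,i)+p(z',i)\big).
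\]
A hypothesis with error at most $\epsilon$ is wrong on at most $\lfloor\epsilon/q\rfloor$ of $\psi_1,\dots,\psi_m$. Hence $\sum_ip(z,i)\le\lfloor\epsilon/q\rfloor+\delta m$ for every $z$. Averaging the last display over $z$ and $i$ yields
\begin{equation}\label{cube}
 (1-q)^{2t}\le\frac{4\lfloor\epsilon/q\rfloor}{m}+4\delta.
\end{equation}

For (b) we may assume $d\ge2$. A shattered set supplies the states and concepts with $m=d-1$, or with any $m$ if $d=\infty$. For $q=8\epsilon/m$, \eqref{cube} gives $1-2qt\le(1-q)^{2t}\le0.54$. Thus $t\ge0.23/q\ge m/(35\epsilon)$.

For (c), nontriviality supplies them with $m=1$. For $q=2\epsilon$, \eqref{cube} gives $(1-2\epsilon)^{2t}\le4\delta\le\delta^{2/3}$. Since $-\ln(1-2\epsilon)\le2\epsilon/(1-2\epsilon)\le8\epsilon/3$, we obtain $t\ge\ln(1/\delta)/(8\epsilon)$.

Finally, $\ln(1/\delta)\ge4$, so the expression in parentheses in \eqref{main} is at most
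\[
 \frac{d-1}\epsilon+\frac54\cdot\frac{\ln(1/\delta)}\epsilon+\frac{\ln(1/\delta)}{\Lambda_\cC(3\epsilon)}\le35t+10t+3t=48t.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm_upper}}
\label{app_upper}

We use the optimal classical bound \cite{hanneke,adenali} in the following form, which is proved in Appendix \ref{app_classical}.

\begin{lemma}\label{classical}
A class $\cC$ of VC-dimension $d$ on a finite classical domain has $t_\cC(\epsilon,\delta)\le17(d+\ln(1/\delta))/\epsilon$ for all $\epsilon,\delta\in(0,1)$.
\end{lemma}

The statement to be deduced from it is the following.

\begin{theorem*}
If $\cX=\{\ket{\psi_1},\dots,\ket{\psi_N}\}$ is linearly independent and $\lambda=\lambda_{\min}(G)$, then every class $\cC$ on $\cX$ has $t_{Q,\cC}(\epsilon,\delta)\le17(d+\ln(1/\delta))/(\lambda\epsilon)$ for all $\epsilon,\delta\in(0,1)$.
\end{theorem*}

\begin{proof}
Note that $0<\lambda\le1$. Define $K:\mathcal H\to\mathbb C^N$ by $K\ket{\psi_i}=\sqrt\lambda\,\ket i$, and by zero on the orthogonal complement of the states. This map is a contraction, because
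\[
 \Big\|K\sum_ia_i\ket{\psi_i}\Big\|^2=\lambda\|a\|^2\le a^\dagger Ga=\Big\|\sum_ia_i\ket{\psi_i}\Big\|^2.
\]
So the operators $K^\dagger\ket i\bra iK$, for $i\in[N]$, together with $I-K^\dagger K$, form a measurement. On $\ket{\psi_i}$ it returns $i$ with probability $\lambda$. Otherwise it returns the last outcome, which we call $\bot$.

Identify $\psi_i$ with $i$, and extend every concept by $c(\bot)=0$, which leaves the VC-dimension unchanged. Measure each example, and reset its label to $0$ if the outcome is $\bot$. The results are independent classical examples of $c$ under the distribution $\widetilde D$ with $\widetilde D(i)=\lambda D(i)$ and $\widetilde D(\bot)=1-\lambda$. Every $h$ satisfies $\lambda\dist_D(h,c)\le\dist_{\widetilde D}(h,c)$, so it suffices to apply Lemma \ref{classical} with accuracy $\lambda\epsilon$.
\end{proof}

\section{Proof of Lemma \ref{classical}}
\label{app_classical}

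This argument is not new. It uses the one-inclusion predictor of \cite{haussler}, analyzed as in \cite{adenali}. The backward step also appears in \cite{wu}.

\begin{proof}
If $d=0$, there is only one concept and no example is needed, so let $d\ge1$.

For a finite set $Z$, join two elements of $\{0,1\}^Z$ if they differ at exactly one point. We claim that a set $W\subseteq\{0,1\}^Z$ of VC-dimension at most $k$ spans $e(W)\le k|W|$ edges. This is clear for $Z=\emptyset$. Otherwise, split $W$ according to the value at one point, and delete that point to obtain $W_0$ and $W_1$. Their union has VC-dimension at most $k$, and their intersection is empty or has VC-dimension at most $k-1$. By induction on $|Z|$,
\[
 e(W)\le|W_0\cap W_1|+e(W_0\cap W_1)+e(W_0\cup W_1)\le k|W_0\cap W_1|+k|W_0\cup W_1|=k|W|.
\]
By repeatedly removing a vertex of least degree, we can therefore order the set of restrictions $\cC|_Z$ so that each element has at most $2d$ later neighbors. Fix such an order for every $Z$.

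Given labeled points $x_1,\dots,x_i$ and a point $x$, put $Z=\{x_1,\dots,x_i,x\}$. Let $h_i(x)$ be the value at $x$ of the last element of $\cC|_Z$ consistent with the labels. This rule ignores the order of the sample. It errs only if $x$ is not in the sample and flipping $c|_Z$ at $x$ gives a later neighbor. Hence it makes at most $2d$ mistakes when each entry of a list is predicted from all the others.

Draw $x_1,\dots,x_{2n}$ independently from $D$. For $n\le i<2n$, let $B_i$ be the indicator of $h_i(x_{i+1})\ne c(x_{i+1})$, and let $r_i=\dist_D(h_i,c)$. Put $B=\sum_iB_i$ and $R=\sum_ir_i$.

The variable $Y_i=2^{\sum_{j>i}B_j}$ is symmetric in $x_1,\dots,x_{i+1}$. Averaging over permutations of these points gives $\EE[B_iY_i]\le\frac{2d}{i+1}\EE Y_i$, so $\EE[2^{B_i}Y_i]\le(1+2d/n)\,\EE Y_i$. Iterating, $\EE\,2^B\le e^{2d}$.

In the other direction, $\EE[2^{-B_i}\mid x_1,\dots,x_i]=1-r_i/2\le e^{-r_i/2}$. Iterating, $\EE[e^{R/2}2^{-B}]\le1$. By Cauchy--Schwarz, the two estimates give $\EE\,e^{R/4}\le e^d$.

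The majority vote of $h_n,\dots,h_{2n-1}$ has error at most $2R/n$. By Markov's inequality, this exceeds $\epsilon$ with probability at most $e^{d-n\epsilon/8}$, which is at most $\delta$ for $n=\lceil8(d+\ln(1/\delta))/\epsilon\rceil$. The vote uses $2n-1\le17(d+\ln(1/\delta))/\epsilon$ examples.
\end{proof}

\end{appendices}

\end{document}
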